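\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Sharp Limits of Stabilization for a Cascaded ODE-Wave Equation with Large Unmatched Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mei and Tang stabilized an ordinary differential equation (ODE) driven by four boundary traces of a string, under uncertainty of any size that enters together with the control. We determine when uncertainty of any size can also be placed in the ODE, in the form of an unknown term $g(t,X)$ with $|g(t,X)|\le L|X|$. Stabilization is possible for every $L$ if and only if the ODE is scalar, its coupling to the free end is $c$ times its coupling to the controlled end with $-1<c\le1$, and the latter is a Hurwitz polynomial in $d/dt$. In that case the best decay rate over all causal controllers is $e^{-(\kappa+o(1))L}$ as $L\to\infty$. The exponent is $\kappa=1$ if $c=-\cos(\pi/m)$ for an integer $m\ge2$, and $\kappa=1/2$ otherwise. The same exponent is attained by output feedback from three measurements when continuous matched uncertainty and a bounded matched disturbance are also present.
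\end{abstract}

\section{Introduction}

In a drill string or a hoisting cable, the control reaches a lumped load through an elastic medium. The resulting model is a cascade of a wave equation and an ordinary differential equation (ODE). For a known ODE at the far end of the string, stabilizing feedbacks were obtained by backstepping in \cite{Krstic} and by predictors in \cite{BK}. A general design based on Sylvester equations is given in \cite{Natarajan}.

Uncertainty is well understood when it is matched, that is, when it enters at the same place as the control. The infinite-dimensional disturbance estimator of Feng and Guo \cite{FG} cancels such terms without any restriction on their size. It was extended to nonlinear uncertainty and exponential decay in \cite{ZW}, and to abstract boundary control systems in \cite{HP}. An error in the model of the load is not matched, and these results do not cover it.

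We study how much unmatched uncertainty can be tolerated by the system
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot X(t)=AX(t)+g(t,X(t))+B_1w(0,t)+B_2w_t(0,t)+B_3w(1,t)+B_4w_t(1,t),\\
w_{tt}(x,t)=w_{xx}(x,t),\quad x\in(0,1),\\
w_x(0,t)=0,\qquad w_x(1,t)=u(t)+F(t),\\
y(t)=\{w_t(0,t),\,w(1,t),\,X(t)\}.
\end{array}\right.
\end{equation}
Here $X(t),B_j\in\R^n$, $A\in\R^{n\times n}$, and $F(t)=f(w(\cdot,t),w_t(\cdot,t))+d(t)$ is the matched total disturbance. The unknown function $g$ belongs to the class $\mathcal G_L$ of functions that are measurable in $t$, locally Lipschitz in $X$ uniformly in $t$, and satisfy $|g(t,X)|\le L|X|$.

The closest work is that of Mei and Tang \cite{MT}. They introduced (\ref{plant}) with $g=0$ and an observable output of the ODE in place of $X$. Under controllability and spectral assumptions, they stabilized it for every continuous $f$. Which structures tolerate uncertainty of any size is a classical question for finite-dimensional systems \cite{Wei}, and limits valid for all causal controllers were studied in discrete time by Xie and Guo \cite{XG}. Large unknown couplings between an ODE and a damped string are treated in \cite{KK}, where the control acts directly on the ODE. We know of no corresponding result for an ODE actuated through an undamped string. Our results are the following.

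1) For $F=0$, system (\ref{plant}) can be stabilized against $\mathcal G_L$ for every $L$ if and only if
\begin{equation}\label{cond}
n=1,\qquad (B_1,B_2)=c\,(B_3,B_4)\ \text{ with }-1<c\le1,\qquad B_3\ne0,\quad B_3B_4\ge0 .
\end{equation}
This never holds for the usual single interconnection $w(0,t)$. The phenomenon needs the additional interconnections of \cite{MT}.

2) Under (\ref{cond}), write $c=-\cos\omega$ with $0<\omega\le\pi$, and set
\begin{equation}\label{kappa}
\kappa=1\ \text{ if }\omega\in\{\pi/2,\pi/3,\pi/4,\dots\},\qquad \kappa=1/2\ \text{ otherwise}.
\end{equation}
For $L\ge|A|+1$, no causal controller guarantees a decay rate above $\kappa^{-1}\ln\coth(\kappa(L-|A|)/2)$. This remains true if $g$ is linear in $X$ and the controller knows the full state and the past of $g$.

3) This bound has the correct exponent. Under (\ref{cond}), the optimal rate is $e^{-(\kappa+o(1))L}$ as $L\to\infty$.

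4) Under (\ref{cond}), the same exponent is attained from the output $y$ for all continuous $f$ and bounded $d$. Exponential convergence can also be achieved without knowing $L$.

Section 2 treats $F=0$, first the obstructions and then the construction. Section 3 adds the matched disturbance and passes to output feedback. Section 4 concludes.

\section{Stabilization without matched disturbance ($F(t)=0$)}

The state $\x=(X,w,w_t)$ lies in $\R^n\times\mathbb H_1$, where $\mathbb H_1=H^1(0,1)\times L^2(0,1)$. The letter $C$ denotes positive constants that may change from line to line. By d'Alembert's formula,
\begin{equation}\label{dal}
w(x,t)=\psi(t-1+x)+\psi(t-1-x),\qquad u(t)=\dot\psi(t)-\dot\psi(t-2).
\end{equation}
Since $2\psi(t-1\pm x)=w(x,t)\pm\int_0^xw_t(s,t)\,ds$, the map $(w,w_t)(\cdot,t)\mapsto\psi|_{[t-2,t]}$ is an isomorphism of $\mathbb H_1$ onto $H^1(t-2,t)$. Choosing $u\in L^2_{\rm loc}$ is therefore the same as choosing an $H^1_{\rm loc}$ continuation of $\psi|_{[-2,0]}$.

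A \emph{strategy} is any map $(\x(0),g)\mapsto u\in L^2_{\rm loc}[0,\infty)$ such that $u|_{[0,t]}$ does not change when $g$ is changed at times $\ge t$. Every causal feedback with unique global closed-loop solutions defines a strategy. Let $\gamma^*(L)$ be the supremum of all $\gamma$ for which some strategy and some $M$ give
\begin{equation}\label{decay}
\|\x(t)\|\le Me^{-\gamma t}\|\x(0)\|\qquad\text{for all }t\ge0,\ \x(0)\text{ and }g\in\mathcal G_L .
\end{equation}
Given a strategy, $\x(t)$ is determined by $\x(0)$ and the values of $g$ before time $t$. We may thus construct a bad $g$ on successive time intervals, using the state at the start of each.

For $n=1$, put $G(t)=AX(t)+g(t,X(t))$ and
\[
b(s)=b_0(s)+b_1(s)\cosh s,\qquad b_0(s)=B_1+sB_2,\quad b_1(s)=B_3+sB_4 .
\]
The controllability assumption of \cite{MT} is $b(A)\ne0$. We use the transformation of that paper at a point $\lambda$ with $b(\lambda)=0$. Let $\phi''=\lambda^2\phi$, $\phi(1)=0$ and $\phi'(1)=b_1(\lambda)$, so that $\phi'(0)=b_1(\lambda)\cosh\lambda=-b_0(\lambda)$. Define
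\[
Y(t)=X(t)-B_2w(0,t)-B_4w(1,t)+\int_0^1\phi(x)\,[\lambda w(x,t)+w_t(x,t)]\,dx .
\]
Then $|Y|\le C\|\x\|$. Two integrations by parts give
\begin{equation}\label{Y}
\dot Y=\lambda Y+G-\lambda X
\end{equation}
for smooth solutions of the wave equation, and by density for all solutions and all inputs.

\begin{theorem}\label{nec}
Suppose that (\ref{cond}) fails. Then there are $L_0<\infty$ and an initial state such that, for every $L\ge L_0$ and every strategy, $\x(t)\not\to0$ for some $g\in\mathcal G_L$.
\end{theorem}

\begin{proof}
In Steps 1--4 we take $n=1$ and $\x(0)=(1,0,0)$.

\emph{Step 1: $b$ has a real zero $\lambda\ge0$.} Choose $G=\lambda X$. Then $Y(t)=e^{\lambda t}$ by (\ref{Y}).

\emph{Step 2: $b$ has a nonreal zero $\lambda=\lambda_1+i\lambda_2$ with $\lambda_1>0$.} We may assume $\lambda_2>0$. Fix $\theta\in(0,\pi/4)$ so small that $e^{\lambda_1\theta/\lambda_2}\cos2\theta\ge1$, and let $t_j=j\theta/\lambda_2$. At time $t_j$, choose $\vartheta$ within $2\theta$ of $\arg Y(t_j)$ and at distance at least $2\theta$ from the zeros of the cosine. On $[t_j,t_{j+1}]$, the function $q(t)=\re e^{-i\vartheta-\lambda(t-t_j)}$ has no zero, and $|\dot q/q|\le\lambda_1+\lambda_2\cot\theta$. Choose $G=-(\dot q/q)X$ there. By (\ref{Y}),
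\[
\frac d{dt}\re\big(e^{-i\vartheta-\lambda(t-t_j)}Y\big)=qG+\dot qX=0 .
\]
Hence $|Y(t_{j+1})|\ge e^{\lambda_1\theta/\lambda_2}\cos(2\theta)\,|Y(t_j)|\ge|Y(t_j)|$, and $|Y(t_j)|\ge1$ for all $j$.

\emph{Step 3: $b_1\equiv0$.} Let $t_j=j/2$. As $w(0,t)=2\psi(t-1)$, the state $\x(t_j)$ determines the forcing of the ODE on $[t_j,t_{j+2}]$. Let $X^0$ be the solution on this interval that starts from $X(t_j)$ with $G=5X$. Put $V_j=\int_{t_j}^{t_{j+1}}|X^0|$, so that $V_j\le C\|\x(t_j)\|$. Let $X^1$ be the solution obtained when $G$ is changed to $5X+|X|$ on $[t_j,t_{j+1})$. There the difference $\eta=X^1-X^0$ satisfies $\dot\eta=5\eta+|X^1|$. Thus $\eta\ge0$, $\dot\eta\ge|X^0|$ and $\eta(t_{j+1})\ge V_j$. It follows that
\[
\int_{t_{j+1}}^{t_{j+2}}\big(|X^0|+|X^1|\big)\ge\frac{e^{5/2}-1}5\,V_j\ge2V_j .
\]
One of the two choices of $G$ on $[t_j,t_{j+1})$ therefore gives $V_{j+1}\ge V_j$. Since $V_0>0$, the state does not tend to zero.

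\emph{Step 4: these cases are exhaustive for $n=1$.} Let $b_1\not\equiv0$, and suppose first that $-b_0/b_1$ is not constant. It is then a real M\"obius map, and sends the open upper half-plane onto an open half-plane $\Pi$, upper or lower. For $j=1$ or $j=2$, the function $\cosh$ maps the half-strip $\mathcal S=\{\re s>0,\ j\pi<\im s<(j+1)\pi\}$ conformally onto $\Pi$. So $\Theta=(\cosh|_{\mathcal S})^{-1}\circ(-b_0/b_1)$ maps $\overline{\mathcal S}$ continuously into $\mathcal S$. On $\overline{\mathcal S}$ we have $|b_0/b_1|\le C(1+\re s)$ and $|\cosh s|\ge\sinh\re s$. Hence $\Theta$ maps $\overline{\mathcal S}\cap\{\re s\le R\}$ into itself for large $R$. Brouwer's theorem gives a fixed point. It lies in $\mathcal S$ and is a zero of $b$, so Step 2 applies.

Otherwise $b_0=cb_1$ and $b=b_1\,(c+\cosh)$. If $c\le-1$, Step 1 applies. If $c>1$, Step 2 applies. If $-1<c\le1$, the failure of (\ref{cond}) means that $b_1$ has a zero in $[0,\infty)$, and Step 1 applies.

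\emph{Step 5: $n\ge2$.} Take $g=-AX$ and $\x(0)=(a,0,0)$, where $a$ is a unit vector orthogonal to $B_1+B_3$. Then $a^TX$ solves a scalar equation of the same form with $G=0$ and $b(0)=0$. The corresponding $Y$ is identically $1$.
\end{proof}

{\bf From now on (\ref{cond}) holds, $c=-\cos\omega$ with $0<\omega\le\pi$, and $\kappa$ is given by (\ref{kappa}).} By (\ref{dal}), the ODE becomes
\begin{equation}\label{red}
\dot X=G+h,\qquad h(t)=\varphi(t)+2c\,\varphi(t-1)+\varphi(t-2),\qquad \varphi=B_3\psi+B_4\dot\psi .
\end{equation}
Let $q$ be a Lipschitz function satisfying
\begin{equation}\label{adj}
q(t)+2c\,q(t+1)+q(t+2)=0,\qquad t\in\R,
\end{equation}
and define
\[
\Lambda_q(t)=q(t)X(t)+2c\int_{t-1}^tq(s+1)\varphi(s)\,ds+\int_{t-2}^tq(s+2)\varphi(s)\,ds .
\]
Differentiating and using (\ref{red}) and (\ref{adj}), we obtain for every input
\begin{equation}\label{Lam}
\dot\Lambda_q=\dot qX+qG,\qquad |\Lambda_q(t)|\le C\|\x(t)\|\sup|q| .
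\end{equation}
Thus the uncertainty can freeze $\Lambda_q$ as long as $|\dot q/q|$ is not too large.

\begin{theorem}\label{low}
Let $\ell=L-|A|\ge1$ and $\x(0)=(1,0,0)$. For every strategy there is $g\in\mathcal G_L$, linear in $X$, such that
\[
\|\x(j\kappa)\|\ge C^{-1}\big(\tanh(\kappa\ell/2)\big)^j,\qquad j=0,1,2,\dots
\]
In particular, $\gamma^*(L)\le\kappa^{-1}\ln\coth(\kappa\ell/2)$.
\end{theorem}

\begin{proof}
Call the intervals $[j\kappa,(j+1)\kappa]$, $j\in\mathbb Z$, cells. Let $\mathcal F$ consist of the continuous functions $q$ that solve $\ddot q=\ell^2q$ inside each cell and take the following values on $\kappa\mathbb Z$.
\begin{itemize}
\item If $\kappa=1/2$: for some $\vartheta\in\R$, $q(t)=\cos(\omega t+\vartheta)$ on one of the sets $\mathbb Z$ and $\mathbb Z+\frac12$, and $q=0$ on the other.
\item If $\kappa=1$: for some $l\in\mathbb Z$, $q(t)=\sin(\omega(t-l))$ on $\mathbb Z$.
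\end{itemize}
These values satisfy (\ref{adj}), and the interpolation is linear and commutes with integer shifts. So (\ref{adj}) holds everywhere. Also $|q|\le1$, and $\mathcal F$ is compact in the uniform norm. The family is invariant under reflection about the midpoint of any cell. For $\omega=\pi/m$ this uses the fact that replacing $l$ by $l+m$ changes the sign of $q$.

Put $V(t)=\max_{q\in\mathcal F}|\Lambda_q(t)|$ and $\sigma=e^{-\kappa\ell}$. Then $V(0)>0$ and $V\le C\|\x\|$. At time $j\kappa$, choose a maximizing $q$ and consider its values at the two ends of the next cell.

If one of them vanishes, let $\tilde q\in\mathcal F$ be the reflection of $q$ about the midpoint of the cell, and put $\hat q=q+\sigma\tilde q$. On the cell, $\hat q$ is a multiple of $e^{\ell t}$ or of $e^{-\ell t}$.

If neither vanishes, then $\kappa=1$ and $\omega=\pi/m$. Up to a common sign, the two values are $\sin k\omega$ and $\sin(k+1)\omega$ with $1\le k\le m-2$. Both are at least $\sin\omega$, and they differ by at most $\sin\omega$. Their ratio therefore lies in $[1/2,2]\subset[e^{-\ell},e^{\ell}]$. On the cell, $q$ is then a combination of $e^{\pm\ell t}$ with coefficients of one sign. Put $\hat q=q$.

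In both cases $\dot{\hat q}+\delta\hat q=0$ on the cell, for a continuous $\delta$ with $|\delta|\le\ell$. Choose $g=(\delta(t)-A)X$ there. By (\ref{Lam}), $\Lambda_{\hat q}$ is constant on the cell, and so
\[
(1+\sigma)V((j+1)\kappa)\ge|\Lambda_{\hat q}((j+1)\kappa)|=|\Lambda_{\hat q}(j\kappa)|\ge(1-\sigma)V(j\kappa).
\]
Finally, $(1-\sigma)/(1+\sigma)=\tanh(\kappa\ell/2)$.
\end{proof}

We turn to the construction. By (\ref{red}), $h$ can be chosen freely, and it can make $X$ follow a reference $\xi$. The price is that $h=\dot X-G$ passes the unknown term to the string, where it stays as an undamped oscillation. We need references that reduce this oscillation whatever $G$ is.

Let $\mathbb K=\mathbb C$ if $\omega<\pi$, and $\mathbb K=\R$ if $\omega=\pi$. For $\zeta\in\mathbb K$, write $\zeta_k=\re(e^{i\omega k}\zeta)$. Define a norm, invariant under multiplication by $e^{i\omega}$, by
\[
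|\zeta|_*=\sum_{k=0}^{m-1}|\zeta_k|\quad\text{if }\frac\omega\pi=\frac lm\text{ in lowest terms},\qquad |\zeta|_*=|\zeta|\quad\text{if }\frac\omega\pi\notin\mathbb Q .
\]
Let $\mathcal Q$ be the space of continuous $Z:\R\to\mathbb K$ with $Z(t+1)=e^{i\omega}Z(t)$, with the norm
\[
\|Z\|=\max_{(s,\zeta)\in\Omega}\re(\bar\zeta Z(s)),\qquad \Omega=[0,1]\times\{\zeta\in\mathbb K:|\zeta|_*=1\}.
\]
This norm is translation invariant and equivalent to the uniform norm. For derivatives of Lipschitz functions we use the essential supremum. For a real continuous function $v$ of compact support, put
\[
(\Sigma v)(t)=\sum_{k\in\mathbb Z}e^{i\omega k}v(t-k).
\]
Then $\Sigma v\in\mathcal Q$, and $\Sigma$ commutes with translation and differentiation.

\begin{theorem}\label{step}
Let $\kappa'>\kappa$; if $\omega/\pi$ is rational, $\kappa'=\kappa$ is also allowed. There are an integer $N\ge5$ and $c_0\in(0,1/8]$, depending only on $\omega$ and $\kappa'$, such that the following hold for all $\ell\ge1$, with $\eps=c_0\ell^{-1}e^{-\kappa'\ell}$.

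(i) For each $Z\in\mathcal Q$ with $\|Z\|\le1$, there is a real $\xi\in C_c^\infty(0,N)$ such that $\|Z+\Sigma(\dot\xi+v)\|\le1-3\eps$ for all continuous $v$ with $|v|\le\ell|\xi|$.

(ii) There are $\Gamma,\Gamma'\ge1$, depending on $\ell$ but not on $Z$, with the following property. To each Lipschitz $Z\in\mathcal Q$ with $\|Z\|\le1$ one can assign a real $\xi=\Xi(Z)\in W^{2,\infty}(\R)$, supported in $[0,N]$, such that
\begin{gather}
\|Z+\Sigma(\dot\xi+v)\|\le1-\eps\quad\text{for all continuous $v$ with }|v|\le\ell|\xi|,\label{contr}\\
|\xi|+|\dot\xi|\le\Gamma,\qquad|\ddot\xi|\le\Gamma\|\dot Z\|+\Gamma',\qquad\|\dot Z+\Sigma\ddot\xi\|\le\Gamma'.\label{reg}
\end{gather}
If $\omega=\pi$, then $\Gamma$ can be taken independent of $\ell$.
\end{theorem}

\begin{proof}
(i) In this part, $C$ depends only on $\omega$ and $\kappa'$. We take $N=m+4$, where $m$ is the denominator of $\omega/\pi$ in the rational case and is chosen in Step 3 otherwise.

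\emph{Step 1: duality.} The norm to be estimated is at most $\max_\Omega\Phi_\xi$, where
\[
\Phi_\xi(s,\zeta)=\re(\bar\zeta Z(s))+\sum_k\big[\zeta_k\dot\xi(s+k)+\ell|\zeta_k|\,|\xi(s+k)|\big].
\]
Suppose that $\max_\Omega\Phi_\xi>1-3\eps$ for all $\xi\in C_c^\infty(0,N)$. We use Fan's minimax theorem \cite{Fan}: one has $\inf_\xi\max_\mu=\max_\mu\inf_\xi$ for a function that is convex in $\xi$ on a convex set, and concave and continuous in $\mu$ on a compact convex Hausdorff set. Apply it to $\int\Phi_\xi\,d\mu$, where $\mu$ ranges over the probability measures on $\Omega$ with the weak-$*$ topology. It gives one $\mu$ with $\int\Phi_\xi\,d\mu\ge1-3\eps$ for all $\xi$. Taking $\xi=0$, and then large positive and negative multiples of a given $\xi$, we get
\begin{equation}\label{dual}
\int\re(\bar\zeta Z(s))\,d\mu\ge1-3\eps,\qquad
\Big|\int\sum_k\zeta_k\dot\xi(s+k)\,d\mu\Big|\le\ell\int\sum_k|\zeta_k|\,|\xi(s+k)|\,d\mu .
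\end{equation}
Let $\rho\in C_c^\infty(-1,1)$ be nonnegative with integral one, and define smooth functions by
\[
(Q,P,P_1)(t)=\int\sum_k\big(e^{i\omega k}\zeta,\ 1,\ |\zeta_k|\big)\,\rho(t-s-k)\,d\mu(s,\zeta),\qquad q=\re Q .
\]
Then $Q\in\mathcal Q$, the function $P$ is $1$-periodic with mean one, and $\Delta=P-|Q|_*$ is $1$-periodic and nonnegative. Moreover,
\[
\int_0^1|Q|_*\,dt\ge\int_0^1\re(\bar QZ)\,dt=\int\!\!\int_\R\re(\bar\zeta Z(t))\rho(t-s)\,dt\,d\mu\ge1-4\eps
\]
if the support of $\rho$ is close enough to $0$. Inserting $\xi=\rho(t-\cdot)$ in (\ref{dual}), we arrive at
\begin{equation}\label{three}
\max|Q|_*\ge\tfrac12,\qquad\int_0^1\Delta\le4\eps,\qquad|\dot q|\le\ell P_1\ \text{ on }[1,N-1].
\end{equation}
We shall deduce that $\max|Q|\le C\ell e^{\kappa'\ell}\eps=Cc_0$. This contradicts (\ref{three}) if $c_0$ is small.

Put $q_k(t)=q(t+k)=\re(e^{i\omega k}Q(t))$ for $0\le k<m$ and $t\in[1,4]$. We use the following observation. Let $j\in\{1,2\}$, $j\omega\le\pi$ and $[t,t+j]\subset[1,4]$. If the line $\{\zeta:\zeta_k=0\}$ meets the arc $\{e^{i\vartheta}Q(t):0\le\vartheta\le j\omega\}$, then $q_k(t)q_k(t+j)\le0$. So $q_k$ has a zero in $[t,t+j]$.

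\emph{Step 2: $\omega/\pi=l/m$.} We have $P_1\ge|q|$ and $\sum_{k=0}^{m-1}(P_1-|q|)(t+k)=\Delta(t)$. Hence $P_1\le|q|+\Delta$, and
\[
|\dot q_k|\le\ell|q_k|+\ell\Delta\quad\text{on }[1,4].
\]
Fix $t\in[2,3]$. If $q_k$ has a zero within distance $\kappa$ of $t$, Gronwall's inequality gives $|q_k(t)|\le4\ell e^{\kappa\ell}\eps$. For $\omega=\pi$ this applies to $q_0=Q$, because $Q(t+\frac12)=-Q(t-\frac12)$.

For $\omega<\pi$, the $m$ lines are equally spaced at angles $\pi/m$. If $l\ge2$, a closed arc of angle $\omega$ meets two of them, so two of the $q_k$ have zeros in $[t-\frac12,t+\frac12]$. If $l=1$, a closed arc of angle $2\omega\le\pi$ meets two of them, so two of the $q_k$ have zeros in $[t-1,t+1]$. The two corresponding linear forms are independent. In all cases $|Q(t)|\le C\ell e^{\kappa\ell}\eps$, and $|Q|$ is $1$-periodic.

\emph{Step 3: $\omega/\pi$ irrational.} The triangle inequality gives $|P_1+i\im Q|\le P$, that is, $P_1^2\le q^2+2\Delta|Q|+\Delta^2$. Therefore, for each $\theta\in(0,1]$,
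\begin{equation}\label{irr}
|\dot q_k|\le\ell|q_k|+\ell\big(\theta|Q|+\Delta/\theta\big)\quad\text{on }[1,4].
\end{equation}
Fix $\tau\in(0,1)$ with $\frac12+2\tau<\kappa'$. The lines are distinct and their directions are dense. Choose $m$ so that every arc of angle $\omega$ meets more than $1+1/\tau$ of the first $m$ lines. Then two of the $q_k$ have zeros in one interval $J\subset[2,3]$ of length at most $\tau$. By (\ref{irr}) and Gronwall's inequality,
\[
\max_J|Q|\le C_0\ell e^{\tau\ell}\big(\theta\max_J|Q|+4\eps/\theta\big),
\]
where $C_0\ge1$ depends only on $\omega$ and $m$. The choice $\theta=(2C_0\ell e^{\tau\ell})^{-1}$ gives $\max_J|Q|\le4\eps/\theta^2$.

The function $E=|q_0|+|q_1|$ is comparable to $|Q|$. Since $\ell\theta\le1$, (\ref{irr}) gives $|\dot E|\le(\ell+C)E+2\Delta/\theta^2$. Integrate from a point of $J$ over a distance $\frac12$ in both directions. As $|Q|$ is $1$-periodic,
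\[
\max|Q|\le Ce^{\ell/2}\eps/\theta^2\le C\ell^2e^{(1/2+2\tau)\ell}\eps\le C\ell e^{\kappa'\ell}\eps .
\]
Thus $\max_\Omega\Phi_\xi\le1-3\eps$ for some $\xi$, which proves (i).

(ii) Fix a nonnegative $\chi_0\in C_c^\infty(0,2)$ with $\sum_k\chi_0(t-k)=1$. Put $\chi=\chi_0$ if $\omega=\pi$, and otherwise
\[
\chi(t)=\frac{\chi_0(t)-2\cos(2\omega)\chi_0(t-1)+\chi_0(t-2)}{1-\cos2\omega}.
\]
In the second case $\sum_k\chi(t-k)=2$ and $\sum_ke^{2i\omega k}\chi(t-k)=0$. So in both cases $\Sigma(\chi\re Z)=Z$ for all $Z\in\mathcal Q$. For $\tau\in(0,1)$, set
\[
Z^\sharp(t)=\frac1\tau\int_0^\tau Z(t+s)\,ds,\qquad Z^\flat(t)=\int_0^\tau\Big(1-\frac s\tau\Big)Z(t+s)\,ds,\qquad\xi^0=\chi\re Z^\flat .
\]
Since $\dot Z^\flat=Z^\sharp-Z$, we have
\[
Z+\Sigma\dot\xi^0=Z^\sharp,\qquad|\xi^0|\le C\tau,\qquad|\dot\xi^0|\le C,\qquad|\ddot\xi^0|\le C(1+\|\dot Z\|),
\]
with $C$ independent of $\tau$ and $\ell$. Fix $\tau$ so small that $|v|\le\ell|\xi^0|$ implies $\|\Sigma v\|\le\eps$.

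The function $Z^\sharp$ lies in the set $\{Z'\in\mathcal Q:\|Z'\|\le1,\ \|\dot Z'\|\le2/\tau\}$, which is compact. Take a finite $\eps$-net $Z^1,Z^2,\dots$ in this set, and let $\xi^1,\xi^2,\dots$ be given by (i). Define $\Xi(Z)=\xi^0+\xi^j$, where $j$ is the first index with $\|Z^\sharp-Z^j\|\le\eps$. Any $v$ in (\ref{contr}) is the sum of continuous functions bounded by $\ell|\xi^0|$ and $\ell|\xi^j|$. The norm in (\ref{contr}) is therefore at most $(1-3\eps)+\eps+\eps$. The bounds (\ref{reg}) hold because the net is finite and $\dot Z+\Sigma\ddot\xi=\dot Z^\sharp+\Sigma\ddot\xi^j$.

Finally, let $\omega=\pi$. The inequality $\max_\Omega\Phi_{\xi^j}\le1-3\eps$ reads
\[
|Z^j(s)+\Sigma\dot\xi^j(s)|+\ell\sum_k|\xi^j(s+k)|\le1-3\eps .
\]
It implies $|\Sigma\xi^j|\le1$ and $|\Sigma\dot\xi^j|\le2$. Replacing $\xi^j$ by $\chi_0\Sigma\xi^j$ preserves $\Sigma\xi^j$ and does not increase the sum over $k$. After this replacement, $|\xi^j|+|\dot\xi^j|$ is bounded independently of $\ell$.
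\end{proof}

We now define the controller, with $\ell=L+|A|+1$. It first sets $\psi(t)=\max\{1-t,0\}\psi(0)$ on $[0,3]$, which brings the string to rest at time $3$. Restart the clock at that moment, write $X_0$ for the value of $X$, and regard $\psi,\varphi,h$ and the function $v$ below as zero at negative times. If $X_0=0$, take $u=0$; the state then stays at zero. Otherwise let
\begin{equation}\label{law}
h=\dot\xi+v,\qquad\dot v=-K^2(X-\xi)-2Kv,\quad v(0)=0,\qquad\xi=\sum_{j\ge0}\xi_j ,
\end{equation}
and compute $\varphi$, $\psi$ and $u$ from (\ref{red}) and (\ref{dal}).

To define $\xi_j$, put $T=N+1$, $r(t)=K^2|X_0|e^{-\gamma t}$ and $r_j=r(jT)$. Let $\beta_j$ equal $1$ for $t\le jT-1$, vanish for $t\ge jT$, and be affine in between. At time $jT$ the controller knows the Lipschitz functions
\[
Z_j=\Sigma(\beta_jh),\qquad W_j=\Sigma\big((jT-\cdot)\beta_jh\big),\qquad U_j=Z_j+\nu W_j .
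\]
It sets
\begin{equation}\label{ref}
\xi_j(t)=r_j\,\Xi\big(U_j(\cdot+jT)/r_j\big)(t-jT)
\end{equation}
if $\|U_j\|\le r_j$, and $\xi_j=0$ otherwise. The parameter $\nu\ge0$ is needed only for $\omega=\pi$, where the recursion in (\ref{red}) has a double root. On each interval $[jT,(j+1)T]$, the pair $(X,v)$ solves a locally Lipschitz ODE of linear growth. So the closed loop has a unique global solution for every $g$ in any of the classes $\mathcal G_{L'}$.

\begin{theorem}\label{main}
Let $\kappa'$ be as in Theorem \ref{step}. There is $c_1>0$ such that, for every $L\ge0$, the controller (\ref{law})--(\ref{ref}) with suitable $K$ and $\nu$ achieves (\ref{decay}) for some $M$, with
\begin{equation}\label{rate}
\gamma=c_1\ell^{-2}e^{-\kappa'\ell},\qquad\ell=L+|A|+1 .
\end{equation}
Consequently,
\[
\lim_{L\to\infty}\frac{\ln\gamma^*(L)}L=-\kappa .
\]
If $\omega/\pi$ is rational, then $C^{-1}L^{-2}e^{-\kappa L}\le\gamma^*(L)\le Ce^{-\kappa L}$ for large $L$.
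\end{theorem}

\begin{proof}
During the first three time units, Gronwall's inequality bounds the state by a multiple of its initial norm. It remains to prove $\|\x(t)\|\le Cr(t)$ in the new clock.

\emph{Step 1: parameters.} If $\omega<\pi$, take $\nu=0$ and $D=1$. If $\omega=\pi$, take
\[
C_2=3(T+2)(2T+3)\Gamma,\qquad D=2+2C_2\ell/T,\qquad\nu=\eps/(8TD).
\]
In this case $D=O(\ell)$, because $\Gamma$ is independent of $\ell$. For small $c_1$, independent of $L$, the rate (\ref{rate}) satisfies
\[
\gamma\le\eps/(2T),\qquad\gamma\le\nu/2\ \text{ if }\omega=\pi,\qquad\gamma<B_3/B_4\ \text{ if }B_4\ne0 .
\]
We shall choose $K\ge12\ell$ large and then $S\ge1$ large, both independently of $j$, $g$ and $X_0$. Write $[Z]=\max\{\|Z\|,\|\dot Z\|/S\}$. We prove by induction that
\begin{equation}\label{ind}
[U_j]\le r_j,\qquad\nu[W_j]\le Dr_j .
\end{equation}
For $j=0$ the left sides vanish. Assume (\ref{ind}) up to the index $j$.

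\emph{Step 2: tracking.} On $[0,(j+1)T]$ we have $|\xi|+|\dot\xi|\le2\Gamma r$, by (\ref{reg}) and $e^{\gamma T}\le2$. The error $\widetilde X=X-\xi$ satisfies $\dot{\widetilde X}=G+v$, so that
\begin{align*}
\widetilde X(t)&=(1+Kt)e^{-Kt}X_0+\int_0^t(1+Ks)e^{-Ks}G(t-s)\,ds,\\
v(t)&=-K^2te^{-Kt}X_0-\int_0^tK^2se^{-Ks}G(t-s)\,ds .
\end{align*}
Here $|G|\le\ell(|\xi|+|\widetilde X|)$ and $\gamma\le K/2$. Let $\eta$ be the maximum of $|\widetilde X|/r$ on $[0,(j+1)T]$. The first formula gives $\eta\le2K^{-2}+6\ell K^{-1}(2\Gamma+\eta)$, whence $\eta=O(1/K)$. In the second formula the kernel has integral at most one, and $|\xi(t-s)|\le|\xi(t)|+2\Gamma se^{\gamma s}r(t)$. It follows that
\begin{equation}\label{track}
|\widetilde X|\le C_1r/K,\qquad|v|\le\ell|\xi|+C_1r/K,\qquad|\dot v|\le C_Kr
\end{equation}
on $[0,(j+1)T]$. Here $C_1$ depends only on $\ell$ and $\Gamma$, and $C_K$ depends in addition on $K$.

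\emph{Step 3: contraction.} The function $\Psi_j=\beta_{j+1}-\beta_j$ takes values in $[0,1]$, is supported in $I_j=[jT-1,(j+1)T]$, and equals $1$ on the support of $\xi_j$. On $I_j$ we have $\xi=\xi_j$ and $r\le2r_j$. Therefore
\[
U_{j+1}=\widehat U+\nu(W_{j+1}-W_j),\qquad\widehat U=U_j+\Sigma(\dot\xi_j+\Psi_jv).
\]
By (\ref{track}), $\Psi_jv$ is the sum of a continuous function bounded by $\ell|\xi_j|$ and a continuous function, supported in $I_j$, bounded by $2C_1r_j/K$. So (\ref{contr}) gives $\|\widehat U\|\le(1-3\eps/4)r_j$ for large $K$. By (\ref{reg}) and (\ref{track}), the derivative of $\widehat U$ has norm at most $Cr_j$, with $C$ independent of $S$. On $I_j$, the same estimates give $|h|\le((1+\ell)\Gamma+2C_1/K)r_j$ and $|\dot h|\le(\Gamma S+\Gamma'+2C_K)r_j$. Taking $K$ and then $S$ large, we obtain
\begin{equation}\label{hat}
[\widehat U]\le(1-3\eps/4)r_j,\qquad\max\{|h|,|\dot h|/S\}\le3\ell\Gamma r_j\ \text{ on }I_j .
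\end{equation}
Since $r_{j+1}\ge(1-\gamma T)r_j\ge(1-\eps/2)r_j$, this completes the induction if $\omega<\pi$.

Let $\omega=\pi$. From the definitions,
\[
W_{j+1}=(1-\nu T)W_j+TU_j+E_j,\qquad E_j=\Sigma\big(((j+1)T-\cdot)\Psi_jh\big).
\]
The last sum has at most $T+2$ nonzero terms. The factor multiplying $h$ is bounded by $T+1$, and its derivative by $T+2$. Hence $[E_j]\le C_2\ell r_j$ by (\ref{hat}), and $[TU_j+E_j]\le TDr_j/2$. We conclude that
\[
\nu[W_{j+1}]\le(1-\nu T/2)Dr_j\le Dr_{j+1},\qquad\nu[W_{j+1}-W_j]\le2\nu TDr_j=\eps r_j/4 .
\]
Thus $[U_{j+1}]\le(1-\eps/2)r_j\le r_{j+1}$, and (\ref{ind}) holds for all $j$.

\emph{Step 4: the state.} Solving the recursion in (\ref{red}) gives
\[
\varphi(t)=\sum_{k\ge0}\frac{\sin(k+1)\omega}{\sin\omega}\,h(t-k),
\]
where the quotient means $(-1)^k(k+1)$ if $\omega=\pi$. Let $t\in[jT,(j+1)T]$ and split $h=\beta_jh+(1-\beta_j)h$. The first part contributes
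\[
\frac{\im(e^{i\omega}Z_j(t))}{\sin\omega}\quad\text{if }\omega<\pi,\qquad(t+1-jT)Z_j(t)+W_j(t)\quad\text{if }\omega=\pi .
\]
The second part involves only indices $k\le T+1$ and values of $h$ on $I_j$. So $|\varphi|+|\dot\varphi|\le Cr$, by (\ref{ind}) and (\ref{hat}). If $B_4=0$, then $\psi=\varphi/B_3$. Otherwise $B_4\dot\psi+B_3\psi=\varphi$ with $B_3/B_4>\gamma$. In either case $|\psi|+|\dot\psi|\le Cr$. Also $|X|\le|\xi|+|\widetilde X|\le Cr$. This proves (\ref{decay}).

The statements on $\gamma^*$ follow from (\ref{rate}) and Theorem \ref{low}, on letting $\kappa'\downarrow\kappa$, or taking $\kappa'=\kappa$ in the rational case.
\end{proof}

\begin{remark}\rm
Consider $\dot X=g(t,X)+c\,w(0,t)+w(1,t)$. The controllability assumption of \cite{MT} holds for every $c\ne-1$. Yet uncertainty of every size is tolerated only for $-1<c\le1$. The optimal rate is $e^{-L/2+o(L)}$ for $c=1/2$, and $e^{-L+o(L)}$ for $c=0$ and $c=-1/2$.
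\end{remark}

\begin{remark}\rm
Theorem \ref{main} is beyond the reach of the usual small-gain argument. Since $b(i\omega)=0$, equation (\ref{Y}) forces the transfer function from $g$ to $X$ to equal $1/(i\omega-A)$ at $i\omega$, under every stabilizing linear time-invariant feedback. That argument therefore stops at $L=\sqrt{A^2+\omega^2}$ or earlier. Theorem \ref{step} uses instead the pointwise bound on $g$ and the sign changes of solutions of (\ref{adj}). Polyhedral norms, such as $|\cdot|_*$ in the rational case, are a standard tool of finite-dimensional robust control \cite{Blanchini}.
\end{remark}

\section{Stabilization with matched disturbance ($F(t)\ne0$)}

We now allow $F\ne0$ and measure only $y$. For a scalar ODE, this is the information used in \cite{MT}. We take the estimator of that paper, which follows the approach of \cite{FG,ZW}, with tuning gain one and any $\alpha>0$:
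\begin{equation}\label{est}
\left\{\begin{array}{l}
z_{tt}=z_{xx},\quad z_x(0,t)=z_t(0,t)-w_t(0,t),\quad z_x(1,t)=-\alpha[z(1,t)-w(1,t)]+u(t),\\
p_{tt}=p_{xx},\quad p_x(0,t)=p_t(0,t),\quad p(1,t)=z(1,t)-w(1,t).
\end{array}\right.
\end{equation}
The sign in the condition for $p$ at $x=0$ is the dissipative one, as in the error system of \cite{MT}. The control is
\begin{equation}\label{out}
u(t)=u_0(t)+p_x(1,t)+\alpha p(1,t).
\end{equation}
Here $u_0=0$ on $[0,2]$. From time $2$ on, $u_0$ is produced by a causal state feedback in which $w$ is replaced by $z-p$. The trace $p_x(1,t)$ depends instantaneously on $u$. As in \cite{MT}, the closed loop is therefore understood as one coupled boundary value problem.

In the variables $\widehat z=z-w$ and $\widehat p=p-\widehat z$, this problem consists of the ODE and three wave equations with boundary conditions
\begin{equation}\label{tri}
\left\{\begin{array}{ll}
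\widehat p_x(0,t)=\widehat p_t(0,t),&\widehat p(1,t)=0,\\
w_x(0,t)=0,&w_x(1,t)=u_0(t)+\widehat p_x(1,t),\\
\widehat z_x(0,t)=\widehat z_t(0,t),&\widehat z_x(1,t)=-\alpha\widehat z(1,t)-F(t).
\end{array}\right.
\end{equation}

\begin{theorem}\label{output}
Assume (\ref{cond}). Let $f:\mathbb H_1\to\R$ be continuous and $d\in L^\infty(0,\infty)$. Let the initial state of plant and estimator lie in $\R\times\mathbb H_1^3$, with $p(1,0)=z(1,0)-w(1,0)$.

(i) If $u_0$ is given by the controller of Theorem \ref{main}, then for every $g\in\mathcal G_L$,
\[
\|\x(t)\|\le M'e^{-\gamma t}\big(\|\x(0)\|+\|(\widehat p,\widehat p_t)(\cdot,0)\|_{\mathbb H_1}\big).
\]
Here $\gamma$ is the rate (\ref{rate}), and $M'$ does not depend on $f$, $d$, $g$ or the initial state.

(ii) There is one feedback law for $u_0$, independent of $L$, under which $\x(t)$ tends to zero exponentially for every $g\in\bigcup_L\mathcal G_L$. The constants may depend on the solution.

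In both cases the closed loop has a unique solution in $C([0,\infty);\R\times\mathbb H_1^3)$, and the estimator state is bounded. It tends to zero if $d=0$ and $f(0,0)=0$.
\end{theorem}

\begin{proof}
The system (\ref{tri}) can be solved from top to bottom. The quantity $\widehat p_t-\widehat p_x$ travels to the right and vanishes at $x=0$. The quantity $\widehat p_t+\widehat p_x$ travels to the left, and at $x=1$ it is the negative of the first. Hence $\widehat p=0$ for $t\ge2$, and $\|\widehat p_x(1,\cdot)\|_{L^2(0,2)}\le C\|(\widehat p,\widehat p_t)(\cdot,0)\|_{\mathbb H_1}$. This bounds $\x$ on $[0,2]$ linearly in the data. For $t\ge2$ we have $z-p=w$ and $w_x(1,t)=u_0(t)$. The plant is then in the closed loop of Section 2. Since $\mathcal G_L$ is invariant under forward time shifts, (i) follows from Theorem \ref{main}.

For (ii), let $M_k,\gamma_k$ be the constants of Theorem \ref{main} for $L=k$. Start the controller for $k=1$ at $t_1=2$. At each later integer time $t$, test whether
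\[
\|\x(s)\|\le M_ke^{-\gamma_k(s-t_k)}\|\x(t_k)\|\quad\text{for all }s\in[t_k,t].
\]
If the test fails, set $t_{k+1}=t$ and start the controller for $k+1$. For $g\in\mathcal G_L$, no test fails once $k\ge L$. So there is a last restart, after which the inequality holds forever.

In both cases $(w,w_t)$ is continuous and tends to zero, so its range is relatively compact. Hence $F\in L^\infty(0,\infty)$, and the last line of (\ref{tri}) has a unique solution, obtained along characteristics. For $t\ge1$ we have $\widehat z_t=\widehat z_x$. Thus $\eta(t)=\widehat z(1,t)$ satisfies $\dot\eta=-\alpha\eta-F$, and $\widehat z(x,t)=\eta(t+x-1)$ for $t\ge2$. So $(\widehat z,\widehat z_t)$ is bounded in $\mathbb H_1$, and it tends to zero if $F(t)\to0$. The assertions on $z=w+\widehat z$ and $p=\widehat p+\widehat z$ follow.
\end{proof}

\begin{remark}\rm
For $F=0$ and a fixed initial state of the controller, a causal output feedback is a strategy. Theorems \ref{nec} and \ref{low} therefore apply to it. Neither condition (\ref{cond}) nor the exponent $\kappa$ can be improved by adding sensors or changing the estimator.
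\end{remark}

\section{Concluding remarks}

For the cascade of \cite{MT}, time-varying sector uncertainty of every size can be admitted in the ODE exactly under (\ref{cond}). The optimal decay rate is then $e^{-(\kappa+o(1))L}$, and the exponent doubles at the ratios $c=-\cos(\pi/m)$, $m\ge2$. Matched disturbances and the restriction to three measurements do not change this exponent.

The controller serves to show that the bound is attained. It is nonlinear, uses a large gain $K$, and draws on a finite table of references whose existence is proved by duality. We have not estimated the overshoot $M$, nor determined the largest tolerable $L$ when (\ref{cond}) fails.

\end{document}
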